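\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\MRAR}{\mathrm{MR}\text{-}\mathrm{AR}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\od}{\overline{\delta}}

\title{A short complexity proof for multi-rate high-order regularization
with an order-$(p-2)$ oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
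\maketitle

\begin{abstract}
We study Kabgani's multi-rate adaptive regularization method. It finds
approximate stationary points of a function on $\R^n$ with Lipschitz continuous
$p$th derivative, $p\geq3$, using derivatives of order at most $p-2$. We give a
short, self-contained proof of its complexity theorem, whose leading term is of
order $n^{3/p}\eps^{-(p+1)/p}$ for suitable block and subblock lengths. The
proof compares the function with its model at derivative order $p-1$, where the
reconstruction, transport, and Taylor errors combine into one quantity per
subblock. Chebyshev's sum inequality then allows a whole block to be treated as
a single regularized step. We obtain the original explicit bound for the
unchanged method, for all block and subblock lengths, and for a wider range of
algorithmic constants.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the problem
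\begin{equation}\label{eq:problem}
\min_{x\in\R^n}f(x),
\end{equation}
in which $f$ is bounded below, is not assumed convex, and has an
$L_p$-Lipschitz $p$th derivative for some $p\geq3$. For a tolerance $\eps>0$,
we count the oracle queries needed to reach a point with
$\norm{\nabla f(x)}\leq\eps$.

With exact derivatives through order $p$, regularized Taylor methods need
$\mathcal O(\eps^{-(p+1)/p})$ queries \cite{Birgin}. This extends the rate of
cubic regularization \cite{CGT,NP}, and the exponent is optimal among
dimension-free bounds \cite{Carmon}. The proof of the upper bound is brief: a
step that ends at a point with a large gradient must be long, and a long step
gives a large decrease.

Weaker oracles can be handled by forming finite differences and reusing them
over a block of steps. Reuse of exact Hessians is analyzed in \cite{DCJ}, and
reuse of finite-difference Hessians in \cite{DG25}. Order-$(p-1)$ oracles are
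treated in \cite{CJW,DG26}, the latter with leading term
$n^{1/p}\eps^{-(p+1)/p}$. For gradient queries alone, the trapping method of
\cite{ZSS} has leading term $n^{p-2+1/p}\eps^{-(p+1)/p}$.

For an order-$(p-2)$ oracle, Kabgani \cite{K} introduced the method
$\MRAR(p,p-2)$. It estimates $\nabla^pf$ once per block of $m$ steps and
$\nabla^{p-1}f$ once per subblock of $\ell$ steps, and updates the second
estimate affinely in between. The main result \cite[Theorem~13]{K} is an
explicit query bound for all $1\leq\ell\leq m$. Its leading term has order
$n^{3/p}\eps^{-(p+1)/p}$ at the best lengths.

The only earlier proof of that result known to us is the original one, which
extends the approach of \cite{DCJ,DG26}. It bounds the transport error by four
terms, separates the two tensor errors from the step length with four Young
inequalities, and sums these errors at the powers $(p+1)/2$ and $p+1$. Six sums
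result. They are controlled by four path estimates and another Young inequality
\cite[Lemmas~5, 8, 9 and~B.1]{K}. We show that these steps can be bypassed, so
that the brief argument for exact derivatives applies to an entire block.

\subsection{Contributions}

\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item \textbf{One error per subblock.}
The polynomial parts of all models in a subblock have the same $(p-1)$st
derivative as a function of the trial point. One bound on its distance from
$\nabla^{p-1}f$ along the path accounts for both tensor errors and for the
Taylor remainder (Lemma~\ref{lem:local}).

\item \textbf{A block as a single step.}
This bound is affine in the path length of the subblock. We sum it, without
raising it to a power, by Chebyshev's sum inequality (Lemma~\ref{lem:sum}).
The block then satisfies the two usual inequalities for one regularized step,
whose length is a power mean of the actual step lengths
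(Proposition~\ref{prop:success}).

\item \textbf{The full theorem with simple constants.}
Theorem~\ref{thm:main} gives exactly the bound of \cite[Theorem~13]{K}. The
one-line condition \eqref{eq:constants} replaces the chain of more than a dozen
auxiliary constants in \cite[Appendix~A]{K}, and it admits every choice allowed
there.
\end{enumerate}

The method and the theorem are due to \cite{K}. So are the finite-difference
estimates, the existence of a model step, and the query accounting, which we
reprove in condensed form. The idea of integrating the order-$p$ error to bound
the order-$(p-1)$ error appears in \cite[Lemma~5]{K}, where the bound is used
at the start of a step; we use it along the whole step. Our count of attempts
is the standard doubling argument \cite{CGT,NP}, written with a potential. In a
finite-sum setting, Wu et al.\ \cite[Lemma~A.3]{Wu} also recover the one-step
argument with reused tensors. They confine every step to a fixed radius. The
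steps of $\MRAR(p,p-2)$ have no such cap, and the power mean takes its place.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:rec}
and~\ref{sec:method} present the finite differences and the method. The new
argument is in Section~\ref{sec:analysis}, and the query bound follows in
Section~\ref{sec:complexity}. Section~\ref{sec:conclusion} has closing remarks.
Appendix~\ref{app:constants} serves only to check that the constants of
\cite{K} satisfy our condition.

\section{Preliminaries and notation}\label{sec:prelim}

Vectors carry the Euclidean norm, and $e_1,\ldots,e_n$ are the coordinate
vectors. For a $j$-linear form $T$, the norm $\norm T$ is the maximum of
$|T[v_1,\ldots,v_j]|$ over unit vectors. We write $T[v]$ and $T[v,v']$ for the
forms obtained by fixing the first one or two arguments, and $T[s]^j$ for
$T[s,\ldots,s]$. The \emph{symmetrization} of $T$ is its average over all
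permutations of the arguments. This linear operation fixes symmetric forms and
does not increase the norm. Constants hidden in $\mathcal O_p$ and $\Theta_p$
are functions of $p$ alone.

\begin{assumption}[Standing assumptions]\label{ass:main}
For an integer $p\geq3$, the function $f\in C^p(\R^n)$ satisfies
$f\geq f_{\rm low}>-\infty$ and, with some $L_p>0$,
\begin{equation}\label{eq:Lp}
\norm{\nabla^pf(x)-\nabla^pf(y)}\leq L_p\norm{x-y}
\qquad\text{for all }x,y\in\R^n.
\end{equation}
\end{assumption}

\begin{definition}[Bundled oracle]
One query at $x$ returns
$\cF(x):=(f(x),\nabla f(x),\ldots,\nabla^{p-2}f(x))$. Stored answers may be
used again at no cost. The number of queries in a run with tolerance $\eps$ is
denoted by $N_{p-2}(\eps)$.
\end{definition}

We use Taylor's theorem in the following form. Let $g\in C^{p-1}(\R^n)$ vanish
at $0$ together with its derivatives through order $p-2$. If
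$\norm{\nabla^{p-1}g}\leq\delta$ on the segment $[0,s]$, then
\begin{equation}\label{eq:taylor}
|g(s)|\leq\frac{\delta\norm s^{p-1}}{(p-1)!},
\qquad
\norm{\nabla g(s)}\leq\frac{\delta\norm s^{p-2}}{(p-2)!}.
\end{equation}
These are the Lagrange remainder bounds for $\tau\mapsto g(\tau s)$ and
$\tau\mapsto\langle\nabla g(\tau s),v\rangle$ with $\norm v=1$.

\section{Finite-difference reconstructions}\label{sec:rec}

Fix $x\in\R^n$ and $h>0$, and put $G:=\nabla^{p-2}f$. For a unit vector $v$,
let
\[
D_A(v):=\frac{G(x+hv)-G(x-hv)}{2h},
\qquad
D_B(v):=\frac{G(x+hv)-2G(x)+G(x-hv)}{h^2}.
\]
Set $Q_{ii}:=D_B(e_i)$ and, for $i\neq j$,
\[
Q_{ij}:=D_B\Bigl(\frac{e_i+e_j}{\sqrt2}\Bigr)-\frac{Q_{ii}+Q_{jj}}2.
\]
Let $A_h(x)$ and $B_h(x)$ be the symmetrizations of the forms
\begin{equation}\label{eq:forms}
\sum_{i}\langle v_1,e_i\rangle\,D_A(e_i)[v_2,\ldots,v_{p-1}]
\qquad\text{and}\qquad
\sum_{i,j}\langle v_1,e_i\rangle\langle v_2,e_j\rangle\,Q_{ij}[v_3,\ldots,v_p].
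\end{equation}
They use $n$ and $n(n+1)/2$ directions, respectively. Given $\cF(x)$, they
therefore cost $2n$ and $n(n+1)$ queries. The next lemma combines
\cite[Lemmas~3 and~4]{K}.

\begin{lemma}[Reconstruction errors]\label{lem:rec}
We have
\[
\norm{A_h(x)-\nabla^{p-1}f(x)}\leq\frac{\sqrt n\,L_ph^2}6,
\qquad
\norm{B_h(x)-\nabla^pf(x)}\leq\frac{2nL_ph}3.
\]
\end{lemma}

\begin{proof}
For a unit vector $v$, the map $\tau\mapsto G(x+\tau v)$ has an
$L_p$-Lipschitz second derivative. Hence
\[
\Bigl\lVert G(x\pm hv)-G(x)\mp h\nabla^{p-1}f(x)[v]
-\frac{h^2}2\nabla^pf(x)[v,v]\Bigr\rVert\leq\frac{L_ph^3}6.
\]
The difference and the sum of these two expansions show that $D_A(v)$ is within
$L_ph^2/6$ of $\nabla^{p-1}f(x)[v]$, and that $D_B(v)$ is within $L_ph/3$ of
$\nabla^pf(x)[v,v]$. Replacing each $D_B(v)$ by $\nabla^pf(x)[v,v]$ turns
$Q_{ij}$ into $\nabla^pf(x)[e_i,e_j]$, so $Q_{ij}$ has error at most $2L_ph/3$.
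Since $\sum_i|\langle v,e_i\rangle|\leq\sqrt n$, the sums in \eqref{eq:forms}
multiply these error bounds by at most $\sqrt n$ and $n$. Symmetrization does
not enlarge the errors.
\end{proof}

\section{The multi-rate adaptive regularization method}\label{sec:method}

We now state the method of \cite{K}. Only the requirement on its constants is
different.

\subsection{Parameters and local model}

Put
\[
\kappa:=\frac1{2p(p+1)},\qquad w:=\bigl((p-1)!\bigr)^{1/p}.
\]
The method has five positive constants $C_\sigma,c_A,c_B,\theta,\eta_{\rm blk}$.
We assume throughout that
\begin{equation}\label{eq:constants}
\frac{c_A}{w^2}+\frac{c_B}{w}+\frac1{C_\sigma}\leq\kappa,
\qquad \theta\leq1,
\qquad \eta_{\rm blk}\leq\kappa wC_\sigma^{-1/p}.
\end{equation}
One valid choice is
\begin{equation}\label{eq:explicit}
c_A=\frac{\kappa w^2}3,\quad c_B=\frac{\kappa w}3,\quad
C_\sigma=\frac3\kappa,\quad\theta=1,\quad
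\eta_{\rm blk}=\kappa wC_\sigma^{-1/p}.
\end{equation}

Fix integers $1\leq\ell\leq m$. Split $\{0,\ldots,m-1\}$ into
$\lceil m/\ell\rceil$ consecutive \emph{subblocks} of $\ell$ indices each,
except that the last may be shorter. A run consists of \emph{attempts}. Attempt
$k$ starts at $x_{k,0}:=z_k$ with a guess $L_k$ for $L_p$, and uses
\begin{equation}\label{eq:parameters}
\begin{gathered}
\sigma_k:=C_\sigma L_km\ell,\qquad
\od_{A,k}:=c_A\sigma_k\Bigl(\frac\eps{\sigma_k}\Bigr)^{2/p},\qquad
\od_{B,k}:=\frac{c_B\sigma_k}\ell\Bigl(\frac\eps{\sigma_k}\Bigr)^{1/p},\\
h_{A,k}:=\Bigl(\frac{6\od_{A,k}}{\sqrt n\,L_k}\Bigr)^{1/2},\qquad
h_{B,k}:=\frac{3\od_{B,k}}{2nL_k}.
\end{gathered}
\end{equation}
It computes $\widehat B_k:=B_{h_{B,k}}(z_k)$ once, and
$\widehat A_{k,b}:=A_{h_{A,k}}(x_{k,b})$ at the first index $b$ of each
subblock. If $L_k\geq L_p$, Lemma~\ref{lem:rec} gives
\begin{equation}\label{eq:fresh}
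\norm{\widehat A_{k,b}-\nabla^{p-1}f(x_{k,b})}\leq\od_{A,k},
\qquad
\norm{\widehat B_k-\nabla^pf(z_k)}\leq\od_{B,k}.
\end{equation}
For $t$ in the subblock that starts at $b$, the transported tensor and the
model are
\begin{align}
\widehat A_{k,t}&:=\widehat A_{k,b}+\widehat B_k[x_{k,t}-x_{k,b}],
\label{eq:transport}\\
M_{k,t}(s)&:=f(x_{k,t})+\sum_{j=1}^{p-2}\frac{\nabla^jf(x_{k,t})[s]^j}{j!}
+\frac{\widehat A_{k,t}[s]^{p-1}}{(p-1)!}+\frac{\widehat B_k[s]^p}{p!}
+\frac{\sigma_k\norm s^{p+1}}{(p+1)!}.\label{eq:model}
\end{align}
A step $s$ is \emph{admissible} if
\begin{equation}\label{eq:admissible}
M_{k,t}(s)<f(x_{k,t})
\qquad\text{and}\qquad
\norm{\nabla M_{k,t}(s)}\leq\theta\,\frac{\sigma_k\norm s^p}{p!}.
\end{equation}

\subsection{Block acceptance and the algorithm}

An attempt is \emph{complete} if it takes $m$ steps and the run does not stop
during it. A complete attempt succeeds if its best point improves on $z_k$ by
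at least $\Delta(L_k)$, where
\begin{equation}\label{eq:required}
\Delta(L):=\eta_{\rm blk}L^{-1/p}m^{(p-1)/p}\ell^{-1/p}\eps^{(p+1)/p}.
\end{equation}

\begin{algorithm}[ht]
\caption{$\MRAR(p,p-2)$, from \cite{K}}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0\in\R^n$, $\eps>0$, integers $1\leq\ell\leq m$, and
$L_0\geq L_{\min}>0$.
\State Put $z_0:=x_0$ and query $\cF(z_0)$. If $\norm{\nabla f(z_0)}\leq\eps$,
return $z_0$.
\For{$k=0,1,2,\ldots$}
  \State Put $x_{k,0}:=z_k$, set the parameters \eqref{eq:parameters}, and
  compute $\widehat B_k$.
  \For{$t=0,\ldots,m-1$}
    \State Obtain $\widehat A_{k,t}$ by reconstruction if $\ell$ divides $t$,
    and by \eqref{eq:transport} otherwise.
    \State Take any admissible step $s_{k,t}$ and put
    $x_{k,t+1}:=x_{k,t}+s_{k,t}$.
    \State Query and store $\cF(x_{k,t+1})$. If
    $\norm{\nabla f(x_{k,t+1})}\leq\eps$, return $x_{k,t+1}$.
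  \EndFor
  \State Let $x_k^{\rm best}$ be the first of $x_{k,0},\ldots,x_{k,m}$ with
  the least value of $f$.
  \If{$f(z_k)-f(x_k^{\rm best})\geq\Delta(L_k)$}
    \State $z_{k+1}:=x_k^{\rm best}$ and $L_{k+1}:=\max\{L_{\min},L_k/2\}$.
    \Comment{success}
  \Else
    \State $z_{k+1}:=z_k$ and $L_{k+1}:=2L_k$. \Comment{failure}
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is well defined. Each model is built at a point that
has been queried and has failed the stopping test, so $\nabla M_{k,t}(0)\neq0$.
The model is coercive, so it has a global minimizer. That minimizer has zero
model gradient and a value below $M_{k,t}(0)$, and is therefore admissible.

\section{Model errors and convergence analysis}\label{sec:analysis}

\subsection{Local estimates and their sum over a block}\label{sec:local}

Fix a complete attempt $k$ with $L_k\geq L_p$. We drop the index $k$ and write
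$y_t:=x_{k,t}$ and $r_t:=\norm{s_{k,t}}$. The analysis compares two lengths,
\begin{equation}\label{eq:ru}
r:=\Bigl(\frac1m\sum_{t=0}^{m-1}r_t^{p+1}\Bigr)^{1/(p+1)}
\qquad\text{and}\qquad
u:=w\Bigl(\frac\eps\sigma\Bigr)^{1/p}.
\end{equation}
The second satisfies $\sigma u^p=(p-1)!\,\eps$. For the first, the power mean
inequality gives
\begin{equation}\label{eq:mean}
\sum_{t=0}^{m-1}r_t^q\leq mr^q\qquad(1\leq q\leq p+1).
\end{equation}
To each subblock $I$ we attach the single error
\begin{equation}\label{eq:deltaI}
\delta_I:=\od_A+\beta\sum_{i\in I}r_i,
\qquad\text{where}\quad\beta:=\od_B+L_pmr.
\end{equation}

\begin{lemma}[Local step estimates]\label{lem:local}
For each subblock $I$ and each $t\in I$,
\begin{align}
f(y_t)-f(y_{t+1})&\geq\frac{\sigma r_t^{p+1}}{(p+1)!}
-\frac{\delta_Ir_t^{p-1}}{(p-1)!},\label{eq:value}\\
\norm{\nabla f(y_{t+1})}&\leq\frac{2\sigma r_t^p}{p!}
+\frac{\delta_Ir_t^{p-2}}{(p-2)!}.\label{eq:gradient}
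\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:mean} with $q=1$, the polygonal path through $y_0,\ldots,y_m$ has
length at most $mr$. Hence \eqref{eq:Lp} and \eqref{eq:fresh} give
$\norm{\nabla^pf(x)-\widehat B}\leq\beta$ at every point $x$ of this path. Let
$b$ be the first index of $I$, and set
\[
E(x):=\nabla^{p-1}f(x)-\widehat A_b-\widehat B[x-y_b].
\]
Then $\norm{E(y_b)}\leq\od_A$ by \eqref{eq:fresh}, and the derivative of $E$ at
$x$ in a direction $v$ is $(\nabla^pf(x)-\widehat B)[v]$. Integrating along the
path from $y_b$ shows that $\norm E\leq\delta_I$ on the segment
$[y_t,y_{t+1}]$.

Define $g$ by
\begin{equation}\label{eq:g}
f(y_t+s)=M_t(s)-\frac{\sigma\norm s^{p+1}}{(p+1)!}+g(s).
\end{equation}
By \eqref{eq:model}, $g$ and its derivatives through order $p-2$ vanish at $0$.
The forms $\widehat A_t$ and $\widehat B$ are symmetric, so
\eqref{eq:transport} yields
\[
\nabla^{p-1}g(s)=\nabla^{p-1}f(y_t+s)-\widehat A_t-\widehat B[s]=E(y_t+s).
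\]
Thus \eqref{eq:taylor} holds with $s=s_t$ and $\delta=\delta_I$. Now evaluate
\eqref{eq:g} and its gradient at $s_t$, where the regularizer has a gradient of
norm $\sigma r_t^p/p!$. The two conditions in \eqref{eq:admissible}, with
$\theta\leq1$, give \eqref{eq:value} and \eqref{eq:gradient}.
\end{proof}

\begin{lemma}[Average error]\label{lem:sum}
For $q\in\{p-2,p-1\}$,
\[
\frac1m\sum_I\sum_{t\in I}\delta_Ir_t^q\leq\kappa\sigma\max\{r,u\}^2\,r^q.
\]
\end{lemma}

\begin{proof}
Summing $(r_i-r_t)(r_i^q-r_t^q)\geq0$ over $i,t\in I$ gives Chebyshev's sum
inequality \cite{HLP},
\[
\Bigl(\sum_{i\in I}r_i\Bigr)\Bigl(\sum_{t\in I}r_t^q\Bigr)
\leq|I|\sum_{t\in I}r_t^{q+1}.
\]
Since $|I|\leq\ell$, it follows from \eqref{eq:deltaI} and \eqref{eq:mean} that
\[
\frac1m\sum_I\sum_{t\in I}\delta_Ir_t^q
\leq\frac1m\sum_{t=0}^{m-1}\bigl(\od_Ar_t^q+\beta\ell r_t^{q+1}\bigr)
\leq\bigl(\od_A+\ell\od_Br+L_pm\ell r^2\bigr)r^q.
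\]
By \eqref{eq:parameters}, $L_p\leq L_k$, and \eqref{eq:constants}, the last
factor in parentheses is at most
\[
\sigma\Bigl(\frac{c_A}{w^2}\,u^2+\frac{c_B}w\,ur+\frac1{C_\sigma}\,r^2\Bigr)
\leq\kappa\sigma\max\{r,u\}^2.\qedhere
\]
\end{proof}

\subsection{Successful blocks and termination}

\begin{proposition}[Success when $L_k\geq L_p$]\label{prop:success}
Every complete attempt with $L_k\geq L_p$ is a success.
\end{proposition}

\begin{proof}
We keep the notation of Section~\ref{sec:local}. Suppose that $r\leq u$. All of
$y_1,\ldots,y_m$ failed the stopping test. Averaging \eqref{eq:gradient} over
$t$ and applying \eqref{eq:mean} and Lemma~\ref{lem:sum}, we get
\[
\eps<\frac{2\sigma u^p}{p!}+\frac{\kappa\sigma u^p}{(p-2)!}
=\Bigl(\frac2p+(p-1)\kappa\Bigr)\eps\leq\frac5{2p}\,\eps,
\]
which is false for $p\geq3$. Hence $r>u$. Now sum \eqref{eq:value} over $t$ and
apply Lemma~\ref{lem:sum} again. Since $1/(p+1)!=2\kappa/(p-1)!$,
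\[
f(y_0)-f(y_m)
\geq m\sigma r^{p+1}\Bigl(\frac1{(p+1)!}-\frac\kappa{(p-1)!}\Bigr)
=\frac{\kappa m\sigma r^{p+1}}{(p-1)!}>\kappa m\eps u.
\]
By \eqref{eq:constants} and \eqref{eq:required},
\[
\kappa m\eps u=\kappa w\,m\,(C_\sigma L_km\ell)^{-1/p}\eps^{(p+1)/p}
\geq\Delta(L_k).
\]
As $y_0=z_k$ and $f(x_k^{\rm best})\leq f(y_m)$, the attempt succeeds.
\end{proof}

From now on, let $L_{\max}:=\max\{L_0,2L_p\}$ and
$\Delta_f:=f(x_0)-f_{\rm low}$.

\begin{theorem}[Number of attempts]\label{thm:attempts}
Algorithm~\ref{alg:main} returns a point $x$ with
$\norm{\nabla f(x)}\leq\eps$. The number of attempts it starts is at most
\[
\frac{2\Delta_f}{\Delta(L_{\max})}+\log_2\frac{L_{\max}}{L_0}+1.
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:success}, $L_k$ is doubled only when $L_k<L_p$. Since
also $L_{\min}\leq L_0$, induction gives $L_k\leq L_{\max}$. Therefore
\[
\Psi_k:=\frac{2\,(f(z_k)-f_{\rm low})}{\Delta(L_{\max})}
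+\log_2\frac{L_{\max}}{L_k}\geq0.
\]
A failure leaves the first term unchanged and lowers the second by $1$. A
success lowers the first by at least $2$, because
$\Delta(L_k)\geq\Delta(L_{\max})$, and raises the second by at most $1$. So if
attempt $k$ is started, then $0\leq\Psi_k\leq\Psi_0-k$. At most $\Psi_0+1$
attempts are thus started. Each is finite, and the run can end only at a
stopping test.
\end{proof}

\section{Oracle complexity}\label{sec:complexity}

\subsection{The general bound}

An attempt makes one reconstruction of order $p$ and at most
$\lceil m/\ell\rceil$ reconstructions of order $p-1$, and it queries at most
$m$ trial points. Its cost is therefore at most
\[
C_{\rm comp}:=n(n+1)+2n\Bigl\lceil\frac m\ell\Bigr\rceil+m.
\]

\begin{theorem}[Bundled order-$(p-2)$ oracle complexity]\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds and that the constants satisfy
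\eqref{eq:constants}. In particular, they may be any constants chosen as in
\textup{\cite[Appendix~A]{K}}. For all integers $1\leq\ell\leq m$ and all
choices of admissible steps, Algorithm~\ref{alg:main} returns a point $x$ with
$\norm{\nabla f(x)}\leq\eps$, and
\begin{equation}\label{eq:main}
\boxed{N_{p-2}(\eps)\leq1+C_{\rm comp}\left[
\frac{2L_{\max}^{1/p}\Delta_f}{\eta_{\rm blk}}\,
m^{-(p-1)/p}\ell^{1/p}\eps^{-(p+1)/p}
+\log_2\frac{L_{\max}}{L_0}+1\right].}
\end{equation}
\end{theorem}

\begin{proof}
There is one initial query, and there are at most $C_{\rm comp}$ queries per
attempt. Apply Theorem~\ref{thm:attempts} and substitute \eqref{eq:required}.
The statement about the constants of \cite{K} is Lemma~\ref{lem:constants}.
\end{proof}

\subsection{Block and subblock lengths}

The dimension estimates of \cite{K} follow directly.

\begin{corollary}[Dimension dependence]\label{cor:dimension}
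In Theorem~\ref{thm:main}, take $m=(p-2)n^2$ and $\ell=(p-2)n$, and let the
constants depend only on $p$. Then
\[
N_{p-2}(\eps)=\mathcal O_p\Bigl(n^{3/p}L_{\max}^{1/p}\Delta_f\,\eps^{-(p+1)/p}
+n^2\Bigl[1+\log_2\frac{L_{\max}}{L_0}\Bigr]\Bigr).
\]
\end{corollary}

\begin{proof}
Here $C_{\rm comp}=(p+1)n^2+n$ and $m^{-(p-1)/p}\ell^{1/p}\leq n^{3/p-2}$.
\end{proof}

\begin{remark}[Best lengths]
The lengths enter the leading term of \eqref{eq:main} through
$\Phi:=C_{\rm comp}m^{-(p-1)/p}\ell^{1/p}$. The cost $C_{\rm comp}$ exceeds each
of $n^2$, $nm/\ell$, and $m$, and hence any weighted geometric mean of them. The
weights $(1,1,p-2)/p$ give $\Phi\geq n^{3/p}$. If $\ell=m$, the weights
$(2,0,p-2)/p$ give $\Phi\geq n^{4/p}$, while $\ell=m=n^2$ gives
$\Phi\leq5n^{4/p}$. Together with the choice in Corollary~\ref{cor:dimension},
this shows that the best factor is $\Theta_p(n^{3/p})$ with two lengths and
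$\Theta_p(n^{4/p})$ with one.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

The complexity theorem for $\MRAR(p,p-2)$ follows from the same two facts as
the theorem for exact derivatives: large gradients force long steps, and long
steps force decrease. With reused tensors, both facts hold on average over a
block. To see this, it suffices to measure the model error at order $p-1$ and
to apply Chebyshev's sum inequality in each subblock. The proof also accounts
for the factor $m\ell$ in the regularization parameter. The factor $m$ comes
from the length of the path, and $\ell$ comes from Chebyshev's inequality. As
in \cite{K}, the bound concerns oracle queries only, and does not cover storage
or the work of computing a model step.

\appendix
\section{The original choice of constants}\label{app:constants}

We list the parts of the prescription in \cite[Appendix~A]{K} that we need. It
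sets $c_f=1/(4(p+1)!)$ and $H_p=2^{p-1}$. It defines $K_{f,p}$ and $C_{g,p}$
through explicit maxima, from which one reads off
\[
K_{f,p}\geq\frac{(8p)^p}{(p+1)!},\qquad
C_{g,p}\geq\frac{p-2}p\bigl((p-2)!\bigr)^{-(p+1)/p}
+\frac{p-1}p\bigl((p-1)!\bigr)^{-(p+1)/p}.
\]
It then defines positive numbers $\rho$, $c_E$, and $\eta_{\rm err}$ with
\[
\rho\leq\frac{c_f}{4K_{f,p}},\qquad
c_E=\frac3{4C_{g,p}(1+\rho)},\qquad
\eta_{\rm err}\leq\frac{3c_fc_E}{8K_{f,p}}.
\]
Its requirements on the five algorithmic constants include $\theta\leq1/2$ and
\begin{equation}\label{eq:original}
\begin{gathered}
C_\sigma^{(p+1)/2}\geq\frac{4H_p}{(p+1)\rho},\qquad
H_pc_A^{(p+1)/2}\leq\frac{\eta_{\rm err}}2,\\
\Bigl(2^p+\frac{H_p^2}{(p+1)\rho}\Bigr)c_B^{p+1}\leq\frac{\eta_{\rm err}}2,
\qquad
\eta_{\rm blk}<\frac{3c_fc_E}8\,C_\sigma^{-1/p}.
\end{gathered}
\end{equation}

\begin{lemma}[Original constants]\label{lem:constants}
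Every such choice satisfies \eqref{eq:constants}.
\end{lemma}

\begin{proof}
We have $C_{g,p}\geq\frac{2p-3}p\,w^{-(p+1)}\geq w^{-(p+1)}$ and
$c_f/K_{f,p}\leq\frac14(8p)^{-p}$. Therefore
\[
\rho\leq\frac1{16(8p)^p},\qquad c_E\leq\frac34w^{p+1},\qquad
\eta_{\rm err}\leq\frac{9w^{p+1}}{128(8p)^p}.
\]
For $p\geq3$, both $p(p+1)$ and $9p$ are at most $2^{p+2}$. Hence
\begin{align*}
\Gamma&:=\frac{4H_p}{(p+1)\rho}
\geq\frac{2^{p+2}}{p(p+1)}(8p)^{p+1}\geq(8p)^{p+1},\\
\gamma&:=\frac{2\eta_{\rm err}}{H_p}
\leq\frac{9p}{2^{p+2}}\Bigl(\frac w{8p}\Bigr)^{p+1}
\leq\Bigl(\frac w{8p}\Bigr)^{p+1}.
\end{align*}
The first three conditions in \eqref{eq:original} imply
$C_\sigma^{(p+1)/2}\geq\Gamma$, $c_A^{(p+1)/2}\leq\gamma$, and
$c_B^{p+1}\leq\gamma/\Gamma$. So each of $1/C_\sigma$, $c_A/w^2$, and $c_B/w$ is
at most $(8p)^{-2}$, and their sum is at most $3/(64p^2)\leq\kappa$. Finally,
$c_fw^{p+1}=\kappa w/2$, so the last condition in \eqref{eq:original} gives
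$\eta_{\rm blk}<\frac9{64}\kappa wC_\sigma^{-1/p}$.
\end{proof}

The proof shows that the original constants have $C_\sigma\geq64p^2>3/\kappa$.
The value of $\eta_{\rm blk}$ in \eqref{eq:explicit} is thus more than seven
times any value permitted in \cite{K}, and the leading term of \eqref{eq:main}
is smaller by the same factor.

\end{document}
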